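\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Participation Collapse in Tail-Latency-Aware Federated Learning: Dichotomy, Threshold, and Extent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Client sampling in synchronous federated learning (FL) trades the wait for stragglers against the variance of the aggregate. We study the wall-clock objective that multiplies the expected maximum latency of $K$ i.i.d.\ draws by a convergence bound. For two latency classes and $K\to\infty$, Lin and Ding gave a sufficient condition for the optimal slow-class mass to collapse to $O(1/K)$. This paper characterizes the transition for any number of classes.
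At finite $K$, consider any class, other than the fastest, that the variance-optimal square-root rule draws at least six times per round on average. At every optimum, it is either drawn fewer than twice or loses fewer than three draws, and it jumps between these states at one critical value of a variance weight $\theta$.
For the slowest class, with $n$ expected draws under the square-root rule, we determine this value up to a relative error $O(1/n)$ as $n\to\infty$, uniformly over all networks. The order of the error is optimal. For convergent latency profiles with bounded latency ratio, a variational limit describes the subsequent transitions and also covers clients with distinct latencies.
Finally, for $K\ge2$ and latency ratio $\Lambda$, the squared total variation distance between an optimum and the square-root rule is at most $\frac{K}{K-1}\cdot\frac{\ln\Lambda+3}{2\theta}$. The coefficient $1/2$ of $\ln\Lambda$ is best possible.
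\end{abstract}

\section{Introduction}
A round of synchronous federated learning (FL) \cite{McMahan} ends when the last selected client has uploaded its model. Selecting slow clients less often shortens the rounds. With non-IID data, their rare updates must then be weighted heavily, and the added variance increases the number of rounds. A basic design question is when the best compromise nearly excludes the slow clients, and how many of them it excludes.

The question arises naturally in pinching-antenna systems (PASS) \cite{DingSchoberPoor}. There, the position of a pinching antenna (PA) on a waveguide sets all uplink latencies at once. Each position produces its own latency profile, typically with many distinct values, so an answer is needed for general profiles.

\paragraph{Latency-aware client sampling}
Luo et al.\ \cite{Luo} derived a convergence bound for arbitrary sampling probabilities, combined it with the expected round time, and optimized an approximation of the resulting nonconvex objective. Harshvardhan et al.\ \cite{Harsh} minimized a runtime bound under a pairwise model of data heterogeneity. Both works concentrate on constructing and evaluating sampling schemes.

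\paragraph{PASS-enabled FL}
The effect of a PA on straggling and convergence was analyzed in \cite{LinChenDing}. Later designs address joint scheduling and latency \cite{Asaad}, quantization with segmented waveguides \cite{Wang}, and upload outage under heterogeneous data \cite{LinOutage}. These designs optimize objectives different from the one considered here.

\paragraph{Participation collapse}
The closest work is that of Lin and Ding \cite{LinDing}, whose model we adopt. They kept the exact expected maximum latency and obtained a Karush--Kuhn--Tucker (KKT) recursion and a reduction to latency classes. Their phase-transition theorem \cite[Thm.~3]{LinDing} concerns two classes and a sample size $K\to\infty$. It states that the optimal slow-class mass is $O(1/K)$ if the statistical weight of that class vanishes with $K$ and obeys an explicit inequality. It does not decide whether the inequality is necessary, or describe the optimum when it fails, when $K$ is finite, or when there are more than two latencies.

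We treat these cases. Below, $\theta$ is a scalar that measures the importance of sampling variance, and the square-root rule is the distribution that minimizes this variance.
\begin{itemize}
\item We prove a dichotomy at finite $K$ for any number of classes. Apart from the fastest class, each class with at least six expected draws under the square-root rule either collapses or keeps almost all of them. It switches exactly once as $\theta$ grows (Theorem~\ref{thm:dich}).
\item We locate the switch of the slowest class from both sides. If its square-root allocation is $n$ draws and $n$ exceeds an absolute constant, the relative error is $O(1/n)$ for all networks. Above the switch, the entire optimal distribution is exponentially close to the square-root rule (Theorem~\ref{thm:sharp}). This implies the theorem of \cite{LinDing}, removes its scaling assumption, and supplies a converse.
\item For convergent latency profiles with bounded latency ratio, we find the limit of the optimal allocation outside a countable set of parameter values. This gives the limiting thresholds of all non-negligible classes, and it applies also when $K$ is much smaller than the number of clients (Theorem~\ref{thm:limit}).
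\item For every network and $K\ge2$, we bound the statistical weight that can collapse in terms of the logarithm of the latency ratio, with the optimal leading constant (Theorem~\ref{thm:extent}).
\end{itemize}
All results concern global minimizers of the objective of \cite{LinDing}, which is a surrogate for training time built from a convergence upper bound.

\paragraph{Organization}
Section~\ref{sec:model} sets up and normalizes the objective. Section~\ref{sec:part} states the four theorems, Section~\ref{sec:place} draws a consequence for PA placement, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
A PA at position $x\in[0,L]$ serves $N$ clients. Client $i$ has waveguide coordinate $u_i$, transverse distance $d_i>0$, and signal-to-noise ratio $\Gamma_i>0$ at unit distance. It computes for time $t_i^{\mathrm{comp}}\ge0$ and sends $S_i>0$ bits in bandwidth $B$, so its latency is
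\begin{equation}\label{eq:ti}
t_i(x)=t_i^{\mathrm{comp}}+\frac{S_i}{B\log_2\big(1+\Gamma_i/((x-u_i)^2+d_i^2)\big)}.
\end{equation}
Until Section~\ref{sec:place}, $x$ is fixed and the $t_i$ may be any positive numbers.

\subsection{Straggler Latency and Convergence Factor}
The server makes $K$ independent draws per round from a distribution $q$ with positive entries. Let $f(q,x)$ be the expected largest latency among them. Following \cite{Luo,LinDing}, the problem is
\begin{equation}\label{eq:P1}
\textbf{(P1)}\qquad \min_q\ J(q,x)\triangleq f(q,x)\,g(q),\qquad g(q)\triangleq\omega\sum_{i=1}^N\frac{c_i}{q_i}+\nu ,
\end{equation}
where $c_i>0$, $\omega>0$ and $\nu\ge0$ come from the convergence bound. We allow these constants to depend on $K$. With $C\triangleq\sum_i\sqrt{c_i}$, the factor $g$ is minimized by the \emph{square-root rule} $\bar q_i\triangleq\sqrt{c_i}/C$.

\subsection{Class-wise Normalization}
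Let $t^{(1)}<\dots<t^{(M)}$ be the distinct latencies, with $M\ge2$, and let $\Lambda\triangleq t^{(M)}/t^{(1)}$. Class $m$ consists of the clients with latency $t^{(m)}$; singletons are allowed. Its masses under $\bar q$ and $q$ are denoted by $w_m$ and $\delta_m$. For $0\le m\le M$, put
\[
P_m\triangleq\sum_{j\le m}\delta_j,\qquad R_m\triangleq K(1-P_m),\qquad W_m\triangleq\sum_{j>m}w_j .
\]
Thus the clients slower than class $m$ have statistical weight $W_m$ and receive $R_m$ draws on average. For $1\le m<M$, put
\[
a_m\triangleq\frac{t^{(m+1)}-t^{(m)}}{t^{(M)}},\qquad A_m\triangleq\sum_{j\ge m}a_j=1-\frac{t^{(m)}}{t^{(M)}}.
\]
Sums containing $a_m$ are always restricted to $1\le m<M$.

Since $f$ depends only on $\delta$, the Cauchy--Schwarz inequality shows that an optimum has $q_i=\bar q_i\delta_m/w_m$ in class $m$, as observed in \cite{LinDing}. For such $q$ we have $J=t^{(M)}(\omega C^2+\nu)H_K(\delta)$, where
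\begin{equation}\label{eq:H}
H_K\triangleq(1-G_K)(1+\theta V_K),\qquad
G_K\triangleq\sum_m a_mP_m^K,\qquad
V_K\triangleq\sum_{m=1}^M\frac{(w_m-\delta_m)^2}{K\delta_m}=\sum_{m=1}^M\frac{w_m^2}{K\delta_m}-\frac1K,
\end{equation}
and the \emph{variance weight} is
\begin{equation}\label{eq:theta}
\theta\triangleq\frac{K\omega C^2}{\omega C^2+\nu}.
\end{equation}
The model produces $\theta\in(0,K]$, but we study \eqref{eq:H} for all $\theta>0$. A \emph{minimizer} always means a global minimizer. One exists because $H_K$ diverges at the boundary of the simplex, and $q^\star$ denotes the corresponding solution of (P1).

\subsection{Latency Profile and Participation Curve}
To compare networks with different numbers of classes, we use the \emph{latency profile}
\[
T(y)\triangleq1-\sum_{m:\,W_m\le y}a_m,\qquad y\ge0 .
\]
This is the normalized latency reached after passing weight $y$ from the slow end. The \emph{participation curve} $y_\delta:[0,K]\to[0,1]$ interpolates the points $(R_m,W_m)$ linearly. Its slope on $(R_m,R_{m-1})$ is $v_m\triangleq w_m/(K\delta_m)$, and
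\begin{equation}\label{eq:path}
1-G_K=\int_0^KT(y_\delta(r))\Big(1-\frac rK\Big)^{K-1}\dd r,\qquad
V_K=\int_0^K\Big(y_\delta'(r)-\frac1K\Big)^2\dd r .
\end{equation}

\section{Optimal Participation for Arbitrary Latency Profiles}\label{sec:part}
We begin by replacing the product in \eqref{eq:H} with a weighted sum. This is a standard device in multiplicative programming \cite{KonnoKuno}.

\begin{Lemma}\label{lem:lin}
Let $F>0$ and $V\ge0$ be functions on a set, and let $z$ minimize $F(1+\theta V)$. Then $z$ minimizes $\kappa F+V$, where $\kappa\triangleq(1/\theta+V(z))/F(z)$. If $z'$ is a minimizer for $\theta'>\theta$, its multiplier satisfies $\kappa'<\kappa$.
\end{Lemma}
\begin{proof}
We have $\kappa F+1/\theta+V\ge2\sqrt{\kappa F(1/\theta+V)}$. At $z$, equality holds and the right side is smallest. This proves the first claim. Next, $z$ minimizes $F/\theta+FV$ and $z'$ minimizes $F/\theta'+FV$. Adding the two comparisons of $z$ with $z'$ gives $F(z)\le F(z')$. Optimality of $z'$ then forces $V(z')\le V(z)$, so $\kappa'<\kappa$.
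\end{proof}

The next lemma restates the KKT recursion of \cite[Thm.~2]{LinDing} and records its consequences for the participation curve. We write $\TV$ for total variation distance.

\begin{Lemma}\label{lem:kkt}
Let $\delta$ minimize $H_K$, and let $\kappa\triangleq(1/\theta+V_K)/(1-G_K)$. Then $H_K(\delta)<1$, $\kappa<\theta^{-1}(1-G_K)^{-2}$, and
\begin{equation}\label{eq:kkt}
v_{m+1}^2-v_m^2=\kappa a_mP_m^{K-1}\quad(1\le m<M),\qquad v_1<1/K<v_M .
\end{equation}
The curve $y_\delta$ is concave, $P_m\ge1-W_m$, and $(y_\delta')^2=v_1^2+p$ almost everywhere, where
\begin{equation}\label{eq:p}
p(r)\triangleq\kappa\sum_{m:\,R_m>r}a_mP_m^{K-1}\le e\kappa\sum_{m:\,R_m>r}a_me^{-R_m}.
\end{equation}
Consequently $y_\delta'\le1/K+\sqrt p$, and
\begin{equation}\label{eq:tv}
\TV(q^\star,\bar q)=\max_{0\le r\le K}\Big(y_\delta(r)-\frac rK\Big)\le\int_0^\infty\sqrt{p(r)}\dd r .
\end{equation}
\end{Lemma}
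\begin{proof}
The first two bounds follow from $H_K(\delta)\le H_K(w)<1$. By Lemma~\ref{lem:lin}, $\delta$ minimizes $V_K-\kappa G_K$, and differentiating in $P_m$ gives the recursion. Hence $v_m$ is strictly increasing, while $\sum_m\delta_mv_m=1/K$. So $y_\delta$ is concave and lies above its chord $r/K$, which gives $P_m\ge1-W_m$. Summing the recursion gives the formula for $y_\delta'$. The bound in \eqref{eq:p} uses $(1-R/K)^{K-1}\le e^{1-R}$ on $[0,K)$. Finally, $\TV=\sum_m(w_m-\delta_m)_+=\int_0^K(y_\delta'-1/K)_+\dd r$, and concavity gives \eqref{eq:tv}.
\end{proof}

\subsection{A Dichotomy at Finite Sample Size}
The recursion shows that slower classes are sampled less, relative to their weight. Can a class be reduced only moderately, say to a third of its square-root allocation? To answer this, define for $2\le m\le M$
\[
k_m\triangleq\frac{K\delta_m}{P_m},\qquad n_m\triangleq\frac{Kw_m}{1-W_m}\ \ge Kw_m .
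\]
These are the expected numbers of draws from class $m$ under $q$ and $\bar q$, given that no slower class is drawn.

\begin{Theorem}\label{thm:dich}
For every network, every $K\ge1$, and every class $m\ge2$, the following hold.
\begin{enumerate}
\item[(i)] Every minimizer satisfies $k_m<n_m$ and
\begin{equation}\label{eq:gap}
\frac1{k_m}+\frac2{n_m-k_m}>1 .
\end{equation}
\item[(ii)] If $\delta$ and $\delta'$ are minimizers for $\theta<\theta'$, then $k_m<k_m'$ and $P_{m-1}>P_{m-1}'$.
\item[(iii)] If $n_m\ge6$, then at every minimizer class $m$ is either
\[
\text{collapsed:}\quad k_m<1+6/n_m,\qquad\text{or}\qquad\text{retained:}\quad k_m>n_m-3 .
\]
There is a value $\theta_{K,m}\in(0,\infty)$ such that the class is collapsed at all minimizers for $\theta<\theta_{K,m}$, and retained at all minimizers for $\theta>\theta_{K,m}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:dich}.
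\end{proof}

\begin{Remark}
Since $1-W_m\le P_m\le1$, a collapsed class has $K\delta_m<2$ and a retained class has $K\delta_m>Kw_m-3$. For example, if the square-root rule gives a class $30$ draws per round, an optimum gives it fewer than $1.2$ or more than $27$, whatever the latencies are. The transition is therefore a discontinuity already at finite $K$.
\end{Remark}

\subsection{The Sharp Threshold}
Where does the slowest class switch? Suppose that each class $m\ge2$ receives a Poisson number of draws with mean $\rho_m$, where $\rho_m=\infty$ represents a retained class. Comparing the latency saved with the variance added leads to the following quantity.

\begin{Definition}\label{def:c}
For $\rho=(\rho_2,\dots,\rho_M)\in(0,\infty]^{M-1}$ with $\rho_M<\infty$, let
\[
R_m(\rho)\triangleq\sum_{j>m}\rho_j,\qquad G(\rho)\triangleq\sum_ma_me^{-R_m(\rho)},\qquad V(\rho)\triangleq\sum_{m\ge2}\frac{w_m^2}{\rho_m},
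\]
with $1/\infty=e^{-\infty}=0$. The critical weight is
\begin{equation}\label{eq:thetac}
\theta_c\triangleq\sup_\rho\frac{G(\rho)}{(1-G(\rho))\,V(\rho)} .
\end{equation}
\end{Definition}

The number $\theta_c$ depends only on the latencies and the weights $w_m$. To evaluate it, for $A\in(0,1)$ let $\phi(A)$ be the root in $(0,1)$ of $\phi e^{1-\phi}=A$. Equivalently, $\phi(A)=-\mathcal W(-A/e)$, with $\mathcal W$ the principal branch of the Lambert function \cite{Corless}.

\begin{Proposition}\label{prop:eval}
Let $\underline\theta\triangleq\max_{1\le m<M}\phi(A_m)/W_m^2$. Then
\begin{equation}\label{eq:eval}
\underline\theta\ \le\ \theta_c\ \le\ \min\Big\{\frac{\phi(A_1)}{w_M^2},\ \frac{\underline\theta}{3-e}\Big\}.
\end{equation}
In particular, $\theta_c=\phi(a_1)/w_2^2$ for $M=2$, and $\underline\theta$ is within a factor $3.55$ of $\theta_c$ for every $M$.
\end{Proposition}
\begin{proof}
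The proof is given in Appendix~\ref{app:eval}.
\end{proof}

\begin{Theorem}\label{thm:sharp}
There are absolute constants $n_0\ge6$ and $c_0$ with the following property. For every network and every $K$ such that $n\triangleq Kw_M\ge n_0$,
\begin{equation}\label{eq:window}
\Big(1-\frac9n\Big)\theta_c\ \le\ \theta_{K,M}\ \le\ \Big(1+\frac{c_0}n\Big)\theta_c .
\end{equation}
If $\theta<\theta_{K,M}$, every minimizer has $K\delta_M<1+6/n$. If $\theta>\theta_{K,M}$, every minimizer has
\begin{equation}\label{eq:exp}
\max_{1\le i\le N}\big|q_i^\star/\bar q_i-1\big|\le c_0n^2e^{-n}.
\end{equation}
\end{Theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:sharp}.
\end{proof}

The constants do not depend on $N$, $M$, or the latencies. The assumption on $n$ loses nothing for the question of whether $\delta_M=O(1/K)$, because $K\delta_M<n$ always holds. With two classes, we can also identify the limit of $K\delta_M$ and show that the order of the error in \eqref{eq:window} is optimal.

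\begin{Corollary}\label{cor:two}
Consider two-class networks with a fixed $a\triangleq a_1$ and with $n=Kw_2\to\infty$.
\begin{enumerate}
\item[(i)] Suppose that $\theta w_2^2\to\vartheta\in(0,\infty)$. If $\vartheta>\phi(a)$, minimizers satisfy $\delta_2/w_2\to1$. If $\vartheta<\phi(a)$, then $K\delta_2$ converges to the unique root $\rho\in(0,1]$ of
\begin{equation}\label{eq:root}
ae^{-\rho}(\rho^2+\vartheta\rho+\vartheta)=\vartheta .
\end{equation}
\item[(ii)] For all large $n$, $\theta_{K,2}\ge\big(1+\frac{1-\phi(a)}{4n}\big)\theta_c$.
\end{enumerate}
\end{Corollary}
\begin{proof}
The proof is given in Appendix~\ref{app:two}.
\end{proof}

\begin{Remark}
Let $C_f=Cw_1$ and $C_s=Cw_2$. The hypotheses of \cite[Thm.~3]{LinDing} are $C_s^2=O(1/K)$ and, for fixed $\rho>0$, fixed $\xi\in(0,1)$ and all large $K$,
\[
\frac{K\omega C_s^2}{\omega C_f^2+\nu}\le(1-\xi)\,\frac{\rho\,a(1-\rho/K)^K}{1-a(1-\rho/K)^K}.
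\]
The conclusion is that $K\delta_2$ is bounded. The left side is at least $\theta w_2^2$, and the right side is at most $(1-\xi)\phi(a)$ by \eqref{eq:lambert} below. Hence $\theta\le(1-\xi)\theta_c$. Theorem~\ref{thm:sharp} gives $K\delta_2<1+6/n$ when $n>\max\{n_0,9/\xi\}$, and $K\delta_2<n$ otherwise. This recovers their result without the first hypothesis. It also shows that their second hypothesis, with the choice $\rho=1-\phi(a)$, is asymptotically best possible.
\end{Remark}

\begin{Remark}
In the convergence bound of \cite{LinDing}, $\omega=\omega_0/K$ with $\omega_0$ and $\nu>0$ independent of $K$. For a fixed network, $\theta$ then tends to $\omega_0C^2/\nu$. As $K\to\infty$, the slowest class collapses if $\omega_0C^2/\nu<\theta_c$, and $q^\star\to\bar q$ if $\omega_0C^2/\nu>\theta_c$. Fixed networks are excluded by the hypothesis $C_s^2=O(1/K)$.
\end{Remark}

\subsection{Beyond the Slowest Class}
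Once the slowest class has collapsed, which clients follow it? The same question arises when $K\ll N$ and all latencies differ, so that no single class is large. Both situations have one limiting description.

Let $\cY$ be the set of nondecreasing, locally absolutely continuous functions $y$ on $[0,\infty)$ with $y(0)=0$ and $\cV(y)\triangleq\int_0^\infty y'(r)^2\dd r<\infty$. Consider networks indexed by $K\to\infty$, with profiles $T_K$, and scales $s_K\in(0,1]$. We assume that
\begin{equation}\label{eq:conv}
\sup_K\Lambda_K<\infty,\qquad Ks_K\to\infty,\qquad T_K(s_Ky)\to T_\infty(y),
\end{equation}
where $T_\infty$ is nonincreasing and right-continuous on $[0,\infty)$, and convergence is required at its continuity points $y>0$. The choice $s_K=1$ describes the whole population. The choice $s_K=K^{-1/2}$ magnifies a vanishing slow tail such as that of \cite{LinDing}. The limit problem is
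\begin{equation}\label{eq:P2}
\textbf{(P2)}\qquad\min_{y\in\cY}\ \cF(y)\big(1+\vartheta\cV(y)\big),\qquad\cF(y)\triangleq\int_0^\infty T_\infty(y(r))e^{-r}\dd r .
\end{equation}

\begin{Theorem}\label{thm:limit}
Assume \eqref{eq:conv}.
\begin{enumerate}
\item[(i)] Problem (P2) has a minimizer for every $\vartheta>0$, and minimizers are pointwise nonincreasing in $\vartheta$. The set $\cU$ of $\vartheta$ for which the minimizer $y_\vartheta$ is unique has an at most countable complement.
\item[(ii)] Let $\theta s_K^2\to\vartheta\in\cU$. Then $Y(\vartheta)\triangleq y_\vartheta(\infty)$ is finite, and any minimizers of $H_K$ satisfy
\[
y_\delta/s_K\to y_\vartheta\ \text{ locally uniformly},\qquad\TV(q^\star,\bar q)/s_K\to Y(\vartheta).
\]
If $m=m_K$ satisfies $W_m/s_K\to b<\infty$, then $R_m$ is bounded when $b<Y(\vartheta)$, and $R_m\to\infty$ when $b>Y(\vartheta)$.
\item[(iii)] If $m=m_K\ge2$ satisfies $W_m/s_K\to b<\infty$ and $w_m/s_K\to b'\in(0,\infty)$, then, with $\sup\emptyset=0$,
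\[
s_K^2\,\theta_{K,m}\to\sup\{\vartheta\in\cU:\ Y(\vartheta)>b\}.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:limit}.
\end{proof}

Thus collapse advances from the slow end as $\vartheta$ decreases, and its front is at weight $s_KY(\vartheta)$. A slow tail that ends strictly before the front shares a bounded number of draws, however many clients it contains.

\subsection{The Extent of Collapse}
How far can the front advance? The inequality $H_K<1$ bounds the $\chi^2$-divergence $KV_K$, and hence $\TV^2$, only by $K(\Lambda-1)/\theta$. The next theorem removes the factor $K$ and gives the correct dependence on $\Lambda$.

\begin{Theorem}\label{thm:extent}
For every network and every $K\ge2$, every minimizer satisfies
\begin{equation}\label{eq:extent}
\theta\,\TV(q^\star,\bar q)^2\le\frac K{K-1}\cdot\frac{\ln\Lambda+3}2 .
\end{equation}
Conversely, fix $\Lambda>1$ and $\theta>0$, take equal $c_i$, and let $t_i=\Lambda^{(i-1)/(N-1)}$. As $N,K\to\infty$ at any relative rate,
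\begin{equation}\label{eq:loguni}
\TV(q^\star,\bar q)\to\min\Big\{1,\frac{\ln\Lambda}{2\theta}\Big\}.
\end{equation}
At $\theta=\frac12\ln\Lambda$, the left side of \eqref{eq:extent} therefore tends to $\frac12\ln\Lambda$.
\end{Theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:extent}.
\end{proof}

\begin{Remark}
Inequality \eqref{eq:extent} is a coverage guarantee that requires no regularizer. If a set of clients receives $R$ expected draws at an optimum, its weight under $\bar q$ is at most $R/K+\sqrt{(\ln\Lambda+3)/\theta}$.
\end{Remark}

\section{Pinching-Antenna Placement Above the Threshold}\label{sec:place}
Moving the PA changes the latencies, their order, and the classes. Theorem~\ref{thm:sharp} is uniform over all of these, so it applies to every position at once. Let $t_{\max}(x)\triangleq\max_it_i(x)$. Each $t_i$ in \eqref{eq:ti} is strictly increasing in $|x-u_i|$, so $t_{\max}$ is strictly quasiconvex and has a unique minimizer $x^\circ\in[0,L]$. Let $\underline w\ge\min_i\bar q_i$ be the least weight that the slowest class has at any position.

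\begin{Proposition}\label{prop:place}
If $\underline n\triangleq K\underline w\ge n_0$ and $\theta\underline w^2\ge1+c_0/\underline n$, then
\[
\min_{x,q}J(q,x)\ge\big(1-e^{3-\underline n}\big)J(\bar q,x^\circ).
\]
\end{Proposition}
\begin{proof}
Fix $x$ with at least two classes. By \eqref{eq:eval}, $\theta_c<1/\underline w^2$, so $\theta>\theta_{K,M}$ by \eqref{eq:window}. The slowest class is retained, and $G_K\le e^{-K\delta_M}\le e^{3-\underline n}$ at a minimizer. Hence $\min_qJ(q,x)\ge(1-e^{3-\underline n})g(\bar q)t_{\max}(x)$. This bound also holds if all latencies coincide. It remains to note that $J(\bar q,x^\circ)\le g(\bar q)t_{\max}(x^\circ)\le g(\bar q)t_{\max}(x)$.
\end{proof}

In this regime the joint design separates. The square-root rule and the minimax position are optimal up to an exponentially small relative error, and no ordering breakpoints need to be enumerated.

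\section{Conclusions}\label{sec:concl}
For the wall-clock objective (P1), a sufficiently sampled latency class collapses through a single jump. We located this jump for the slowest class with an error of optimal order, described the further advance of collapse by a variational limit, and bounded its extent with the optimal leading constant. For classes other than the slowest, our threshold formula is a limit under \eqref{eq:conv} and has no error rate. A uniform rate for these classes, and an analogue for sampling without replacement, are left open.

\appendices

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}
\emph{(i)} Let $\delta$ be a minimizer and fix $m\ge2$. For $j\le m$, put $\hat\delta_j=\delta_j/P_m$, $\hat P_j=P_j/P_m$ and $\hat w_j=w_j/(1-W_m)$. Recall that $\delta$ minimizes $V_K-\kappa G_K$. Holding $\delta_{m+1},\dots,\delta_M$ fixed and multiplying by $KP_m/(1-W_m)^2$, we see that $\hat\delta$ minimizes $X-\lambda_mZ$ over positive probability vectors of length $m$, where
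\[
X=\sum_{j\le m}\frac{(\hat w_j-\hat\delta_j)^2}{\hat\delta_j},\qquad
Z=\sum_{j<m}a_j\hat P_j^K,\qquad
\lambda_m=\frac{K\kappa P_m^{K+1}}{(1-W_m)^2}.
\]
With $\psi_j=(\hat w_j/\hat\delta_j)^2$, stationarity reads $\psi_{j+1}-\psi_j=K\lambda_ma_j\hat P_j^{K-1}$. Multiply by $\hat P_j$ and sum over $j<m$. Summation by parts turns the left side into $\psi_m-\sum_{j\le m}\hat\delta_j\psi_j=\psi_m-1-X$. Therefore
\begin{equation}\label{eq:euler}
(n_m/k_m)^2=1+X+K\lambda_mZ ,
\end{equation}
and $k_m<n_m$. Comparison with the feasible point $\hat w$ gives $X-\lambda_mZ<0$. Since $KX\ge(n_m-k_m)^2/k_m$, we obtain
\[
\frac{n_m^2-k_m^2}{k_m^2}>\frac{(n_m-k_m)^2}{k_m}.
\]
Thus $n_m+k_m>k_m(n_m-k_m)$, which is \eqref{eq:gap}.

\emph{(ii)} Lemma~\ref{lem:lin} gives $\kappa>\kappa'$. We use downward induction, starting from $P_M=P_M'=1$. If $P_m\ge P_m'$, then $\lambda_m>\lambda_m'$. Optimality of $\hat\delta$ and $\hat\delta'$ gives
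\[
\lambda_m'(Z-Z')\le X-X'\le\lambda_m(Z-Z').
\]
So $Z\ge Z'$ and $X\ge X'$. By \eqref{eq:euler}, $k_m<k_m'$, and then $P_{m-1}=P_m(1-k_m/K)>P_{m-1}'$.

\emph{(iii)} For $n\ge6$, the convex function $k\mapsto1/k+2/(n-k)$ is at most one at $k=n-3$. It is also at most one at $k=1+6/n$, where this reduces to $2n\ge9+18/n$. Hence \eqref{eq:gap} excludes the interval $[1+6/n_m,\,n_m-3]$.

As $\theta\to0$, we have $\kappa\ge1/\theta\to\infty$, while $P_j\ge w_1$ for all $j\ge1$. So $\lambda_mZ\to\infty$ and $k_m\to0$. As $\theta\to\infty$, $H_K<1$ gives $V_K<\Lambda/\theta\to0$, so $\delta\to w$ and $k_m\to n_m$. Let $\theta_{K,m}$ be the supremum of those $\theta$ for which class $m$ is collapsed at some minimizer. It lies in $(0,\infty)$, and (ii) shows that it has the stated property. \qed

\section{Proof of Proposition~\ref{prop:eval}}\label{app:eval}
First,
\begin{equation}\label{eq:lambert}
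\max_{R>0}\frac{RAe^{-R}}{1-Ae^{-R}}=\phi(A),\qquad\text{attained at }R=1-\phi(A).
\end{equation}
Indeed, with $A=\phi e^{1-\phi}$, the bound $RA/(e^R-A)\le\phi$ is equivalent to $R+\phi\le e^{R+\phi-1}$.

Given $m<M$, take $\rho_j=Rw_j/W_m$ for $j>m$ and $\rho_j=\infty$ otherwise. Then $V=W_m^2/R$ and $G\ge A_me^{-R}$, so \eqref{eq:lambert} gives $\theta_c\ge\underline\theta$. Every $\rho$ has $G\le A_1e^{-\rho_M}$ and $V\ge w_M^2/\rho_M$, so \eqref{eq:lambert} also gives $\theta_c\le\phi(A_1)/w_M^2$.

For the remaining bound, let $\Psi(u)=1-ue^{1-u}$ on $[0,1]$ and $\Psi(u)=0$ for $u>1$. This function is nonincreasing, its integral is $\mu\triangleq3-e$, and $1-A_m=\Psi(\phi(A_m))\ge\Psi(\underline\theta W_m^2)$. Fix $\rho$ and put $\zeta=\underline\theta V(\rho)$. The Cauchy--Schwarz inequality gives $W_m^2\le R_m(\rho)V(\rho)$, so
\begin{equation}\label{eq:psi}
1-G(\rho)=\int_0^\infty\Big(1-\sum_{m:\,R_m(\rho)\le r}a_m\Big)e^{-r}\dd r\ge\int_0^\infty\Psi(\zeta r)e^{-r}\dd r .
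\end{equation}
We compare $\Psi$ with an exponential by the single-crossing argument of reliability theory \cite{Barlow}. With $s=1-u\in(0,1]$, we have $-\Psi'(u)/\Psi(u)=s/(e^{-s}-1+s)$. This decreases in $s$, because the denominator is convex and vanishes at zero. So $\ln\Psi(u)+u/\mu$ is concave on $[0,1)$ and vanishes at zero. It follows that $\Psi(u)-e^{-u/\mu}$ is first nonnegative and then nonpositive. Its integral is zero, so its integral against the decreasing function $e^{-u/\zeta}$ is nonnegative. Now \eqref{eq:psi} gives $1-G\ge1/(1+\zeta/\mu)$, that is, $G/((1-G)V)\le\underline\theta/\mu$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The following lemma converts a curve into a sampling distribution.

\begin{Lemma}\label{lem:transfer}
For every $y\in\cY$ and $K\ge1$, there is a positive probability vector $\delta$ with
\[
V_K(\delta)\le\cV(y),\qquad1-G_K(\delta)\le\int_0^KT(y(r))(1-r/K)^{K-1}\dd r .
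\]
\end{Lemma}
\begin{proof}
Replacing $y$ by $\min\{y,W_1\}$ preserves $T(y)$ and does not increase $\cV$. So assume $y(K)<1$. Then $\hat y(r)=y(r)+(1-y(K))r/K\ge y(r)$ is an increasing bijection from $[0,K]$ to $[0,1]$. Define $\delta$ by $R_m=\hat y^{-1}(W_m)$. Since $T(y_\delta)=T(\hat y)\le T(y)$, the second claim follows from \eqref{eq:path}. The Cauchy--Schwarz inequality on each $[R_m,R_{m-1}]$ gives
\[
V_K\le\int_0^K(\hat y'-1/K)^2\dd r=\int_0^K(y'-y(K)/K)^2\dd r\le\cV(y).\qedhere
\]
\end{proof}

Throughout this appendix, $\lesssim$ and $O(\cdot)$ hide absolute constants, and $n$ exceeds a sufficiently large absolute constant. Note that $n_M=n<K$. Put $\beta=\theta_cw_M^2$. Proposition~\ref{prop:eval} and the bound $A\le e\phi(A)$ give
\begin{equation}\label{eq:quad}
\beta<1,\qquad1-T(y)\le e\theta_cy^2\quad(y\ge0).
\end{equation}

\emph{Step 1: a retained minimizer saves little latency.}
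Suppose that class $M$ is retained at a minimizer. By \eqref{eq:kkt}, $\delta_j/w_j$ decreases in $j$. Hence $R_m\ge bW_m$ for all $m$, where $b=(n-3)/w_M$. By \eqref{eq:quad},
\begin{equation}\label{eq:ret}
1-H_K\le G_K\le\sum_ma_me^{-R_m}\le\sum_ma_me^{-bW_m}=\int_{w_M}^\infty(1-T(y))\,be^{-by}\dd y\lesssim\beta e^{-n}.
\end{equation}

\emph{Step 2: the lower bound in \eqref{eq:window}.}
The ratio in \eqref{eq:thetac} is positive and continuous on its domain. It is at most $\Lambda\rho_m/w_m^2$ for each $m\ge2$, and at most $\Lambda\rho_Me^{-\rho_M}/w_M^2$. So it attains its supremum at some $\rho$. In this step, $G$, $V$ and $R_m$ refer to this $\rho$.

Stationarity in $\rho_M$ gives $V=(1-G)w_M^2/\rho_M^2$. Since $V\ge w_M^2/\rho_M$, we get $\rho_M\le1$ and $V\ge w_M^2$. With $\zeta=\theta_cV\ge\beta$, we have $G=\zeta/(1+\zeta)\ge\beta/2$. Applying \eqref{eq:thetac} to the vector $\rho/2$ gives
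\begin{equation}\label{eq:half}
\sum_ma_m\big(e^{-R_m/2}-e^{-R_m}\big)\le\frac{2\zeta}{1+2\zeta}-\frac\zeta{1+\zeta}\le G(1-G).
\end{equation}
For $R\ge0$,
\[
e^{-R}-(1-R/K)_+^K\le\frac{R^2e^{-R}}K\le\frac8K\big(e^{-R/2}-e^{-R}\big).
\]
The first inequality is trivial for $R>K$, and for $R\le K$ it follows from $e^R(1-R/K)^K\ge(1-R^2/K^2)^K\ge1-R^2/K$. The second uses $e^{R/2}-1\ge R^2/8$.

Apply Lemma~\ref{lem:transfer} to the curve that interpolates the origin and the points $(R_m,W_m)$ with $R_m<\infty$, and is constant afterwards. We obtain $\delta$ with $V_K\le V$ and $G_K\ge\sum_ma_m(1-R_m/K)_+^K$. By \eqref{eq:half}, $1-G_K\le(1-G)(1+8G/K)$. At $\theta=(1-9/n)\theta_c$, we have $(1-G)(1+\theta V)=1-9G/n$. Therefore
\[
\min H_K\le(1+8G/K)(1-9G/n)\le1-G/n\le1-\beta/(2n).
\]
For large $n$ this contradicts \eqref{eq:ret}, so class $M$ is collapsed at this $\theta$. Hence $\theta_{K,M}\ge(1-9/n)\theta_c$.

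\emph{Step 3: the upper bound in \eqref{eq:window}.}
Let $\theta\ge\theta_c$, and let $\delta$ be a minimizer at which class $M$ is collapsed. It suffices to show that $\theta\le(1+O(1/n))\theta_c$. Now $R_m$ refers to $\delta$, and we put
\[
\zeta=\theta V_K,\qquad G=\sum_ma_me^{-R_m}\ge G_K,\qquad D=\sum_ma_m\big(e^{-R_m/2}-e^{-R_m}\big).
\]
Since $K\delta_M<2$ and $\delta_M<w_M/3$, the term $m=M$ of $V_K$ gives $V_K\ge w_M^2/9$. Together with $H_K<1$, this yields
\begin{equation}\label{eq:basic}
\frac1K\le\frac{3\sqrt{V_K}}n,\qquad\frac\zeta{1+\zeta}<G .
\end{equation}

We first bound $D$. By \eqref{eq:path} and \eqref{eq:basic}, $y_\delta(r)\le r/K+\sqrt{rV_K}\le(r+\sqrt r)\sqrt{V_K}$. Then \eqref{eq:quad} gives $\sum_{m:R_m\le r}a_m\le e\zeta(r+\sqrt r)^2$ for $r\le K$, and by monotonicity for all $r$. Integrating against $\frac12e^{-r/2}$ shows that $G+D\le\gamma\zeta$ for an absolute constant $\gamma$. Also $D\le\sum_ma_m(1-e^{-R_m})\le1-G$. If $\gamma\zeta\le1/2$, then $1-G\ge1/2$ and $D\le2\gamma\zeta(1-G)$. In all cases,
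\[
D\le\min\{1,2\gamma\zeta\}(1-G)\lesssim\frac\zeta{1+\zeta}(1-G).
\]
Using \eqref{eq:basic} and $\kappa=(1+\zeta)/(\theta(1-G_K))$, we conclude that
\begin{equation}\label{eq:D}
D\lesssim G(1-G),\qquad\kappa D\lesssim V_K .
\end{equation}
The definition of $D$ also gives
\begin{equation}\label{eq:tail}
\sum_{m:\,R_m>r}a_me^{-R_m}\le\frac D{e^{r/2}-1}\qquad(r>0).
\end{equation}
Thus $p(r)\lesssim V_K/(e^{r/2}-1)$ by \eqref{eq:p}. The function $(e^{r/2}-1)^{-1/2}$ is integrable on $(0,\infty)$, so \eqref{eq:tv} gives
\begin{equation}\label{eq:W}
W_m-R_m/K\lesssim\sqrt{V_K}\qquad\text{for every }m .
\end{equation}

We now build a competitor in \eqref{eq:thetac}. Let $j$ be the least index with $R_j\le n$. Then $1\le j<M$, because $R_0=K>n$ and $R_{M-1}<2$. Set $\rho_m=K\delta_m$ for $m>j$, and $\rho_m=\infty$ otherwise. By \eqref{eq:basic} and \eqref{eq:W},
\[
V(\rho)=\sum_{m>j}\frac{(w_m-\delta_m)^2}{K\delta_m}+\frac2K\Big(W_j-\frac{R_j}K\Big)+\frac{R_j}{K^2}\le\big(1+O(1/n)\big)V_K .
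\]
By \eqref{eq:tail} at $r=n$ and \eqref{eq:D}, $0\le G-G(\rho)\lesssim G(1-G)/n$. Therefore
\[
\theta_c\ge\frac{G(\rho)}{(1-G(\rho))V(\rho)}\ge\big(1-O(1/n)\big)\frac G{(1-G)V_K}\ge\big(1-O(1/n)\big)\theta ,
\]
where the last step uses \eqref{eq:basic}.

\emph{Step 4: the two phases.}
The claim for $\theta<\theta_{K,M}$ is Theorem~\ref{thm:dich}(iii). If $\theta>\theta_{K,M}$, then $\theta\ge\theta_c/2$ and \eqref{eq:ret} holds. Lemma~\ref{lem:kkt} gives $\kappa\lesssim1/\theta_c$, and then
\[
K^2(v_M^2-v_1^2)\le eK^2\kappa\sum_ma_me^{-R_m}\lesssim n^2e^{-n}.
\]
The interval $[Kv_1,Kv_M]$ contains $1$ and every ratio $\bar q_i/q_i^\star$. This proves \eqref{eq:exp}. \qed

\section{Proof of Corollary~\ref{cor:two}}\label{app:two}
With $k=K\delta_2$, we have
\begin{equation}\label{eq:two}
G_K=a(1-k/K)^K,\qquad V_K=\frac{w_2^2\,(1-k/n)^2}{k\,(1-k/K)} .
\end{equation}

\emph{(i)} The case $\vartheta>\phi(a)$ follows from Theorem~\ref{thm:sharp}. If $\vartheta<\phi(a)$, then $k<1+6/n$ eventually, and $\theta V_K<\Lambda$ keeps $k$ away from zero. Let $\rho\in(0,1]$ be a limit point of $k$. Divide \eqref{eq:kkt} by $w_2^2$ and use $v_1/w_2<1/n$. In the limit,
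\[
\frac1{\rho^2}=\Big(\frac1\vartheta+\frac1\rho\Big)\frac{ae^{-\rho}}{1-ae^{-\rho}},
\]
which is \eqref{eq:root}. The left side of \eqref{eq:root} has derivative $ae^{-\rho}\rho(2-\vartheta-\rho)>0$ on $(0,1]$, so the root is unique.

\emph{(ii)} Take $k=1-\phi(a)$, so that $ae^{-k}=\phi(a)$. Expanding \eqref{eq:two} and using $K>n$ gives
\[
\frac{G_K}{(1-G_K)V_K}=\theta_c\Big(1+\frac{2k}n-\frac{3k}{2K}+O(n^{-2})\Big)\ge\theta_c\Big(1+\frac k{2n}-O(n^{-2})\Big),
\]
with constants depending on $a$. At $\theta=(1+k/(4n))\theta_c$, this point makes $1-H_K$ at least a positive constant times $1/n$. By \eqref{eq:ret}, the slow class cannot be retained at a minimizer when $n$ is large. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
Write $s=s_K$ and $\Lambda=\sup_K\Lambda_K$, so that $1/\Lambda\le T_\infty\le1$. Part (i) uses a lattice comparison in the manner of Topkis \cite{Topkis}. Part (ii) follows the usual two bounds of $\Gamma$-convergence \cite{Braides}.

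\emph{(i)} A minimizing sequence has bounded $\cV$. Along a subsequence, its derivatives converge weakly in $L^2$ and the curves converge locally uniformly. The functional $\cV$ is lower semicontinuous under this convergence. So is $\cF$, by Fatou's lemma and the lower semicontinuity of $T_\infty$. Hence a minimizer exists.

Let $y$ and $z$ be minimizers for $\vartheta<\vartheta'$, with multipliers $\kappa>\kappa'$ from Lemma~\ref{lem:lin}. Their pointwise maximum and minimum satisfy
\[
\alpha\triangleq\cF(y)-\cF(y\vee z)=\cF(y\wedge z)-\cF(z)\ge0,\qquad
\alpha'\triangleq\cV(y\vee z)-\cV(y)=\cV(z)-\cV(y\wedge z).
\]
Optimality gives $\kappa\alpha\le\alpha'\le\kappa'\alpha$, so $\alpha=\alpha'=0$. The midpoint of $z$ and $y\wedge z$ lies between them, so it has the same value of $\cF$. By strict convexity, it has a smaller value of $\cV$ unless $y\wedge z=z$. Hence $z\le y$.

For each rational $r$, the sets of values $y(r)$ taken by minimizers are thus ordered in $\vartheta$. At most countably many of these sets contain two points. This proves the claim about $\cU$.

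\emph{(ii)} Let $z_K(r)=(y_\delta(r)-r/K)/s$ on $[0,K]$, and let $z_K=0$ afterwards. By \eqref{eq:path}, $\int(z_K')^2=V_K/s^2\le\Lambda/(\theta s^2)$ is bounded. Any subsequence therefore has a further subsequence along which $z_K\to y$ locally uniformly and $z_K'\to y'$ weakly. Since $Ks\to\infty$, also $y_\delta/s\to y$ locally uniformly, so $y\in\cY$.

For every continuity point $u>y(r)$ of $T_\infty$, eventually $T_K(y_\delta(r))\ge T_K(su)\to T_\infty(u)$. Right-continuity gives $\liminf T_K(y_\delta(r))\ge T_\infty(y(r))$. By \eqref{eq:path} and Fatou's lemma,
\[
\liminf\ \min H_K\ge\cF(y)(1+\vartheta\cV(y)).
\]
Conversely, let $z\in\cY$ and $\epsilon>0$, and put $z^\epsilon(r)=z(r)+\epsilon\min\{r,1\}$. For $r>0$, there is a continuity point strictly between $z(r)$ and $z^\epsilon(r)$, so $\limsup T_K(sz^\epsilon(r))\le T_\infty(z(r))$. Apply Lemma~\ref{lem:transfer} to $sz^\epsilon$, and use the reverse Fatou lemma with the bound $(1-r/K)^{K-1}\le e^{1-r}$. This gives
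\[
\limsup\ \min H_K\le\cF(z)(1+\vartheta\cV(z^\epsilon)).
\]
Letting $\epsilon\to0$ shows that $y$ solves (P2). Thus $y=y_\vartheta$, and the whole sequence converges.

By Lemma~\ref{lem:kkt}, $\kappa\le\Lambda^2/\theta$ and $p(r)\le\kappa e^{1-r}$. Hence $z_K'(r)\le\gamma e^{-r/2}$ with $\gamma$ independent of $K$. For each fixed $r$ and $K>r$, \eqref{eq:tv} gives
\[
z_K(r)\le\TV(q^\star,\bar q)/s\le y_\delta(r)/s+2\gamma e^{-r/2}.
\]
Letting $K\to\infty$ and then $r\to\infty$ shows that $Y(\vartheta)\le2\gamma$ and $\TV/s\to Y(\vartheta)$.

If $b<Y(\vartheta)$, choose $r$ with $y_\vartheta(r)>b$. Eventually $y_\delta(r)>W_m$, so $R_m<r$. If $b>Y(\vartheta)$, then \eqref{eq:tv} gives $R_m\ge K(W_m-\TV)=Ks\,(b-Y(\vartheta)+o(1))\to\infty$.

\emph{(iii)} Here $n_m\ge Kw_m\to\infty$, so $\theta_{K,m}$ is defined for large $K$. Fix $\vartheta\in\cU$ and take $\theta=\vartheta/s^2$.

Suppose that $Y(\vartheta)>b$, and choose $r$ with $y_\vartheta(r)>b$. Then $R_m<r$ eventually, so $P_m\to1$. Concavity gives $y_\delta(r)-W_m\le v_mr$, so $v_m/s$ is bounded away from zero. Hence $k_m=w_m/(v_mP_m)$ is bounded. The class is eventually collapsed, and $s^2\theta_{K,m}\ge\vartheta$.

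Suppose that $Y(\vartheta)\le b$. If the class were collapsed along a subsequence, then $R_{m-1}\le W_{m-1}/v_m\le2W_{m-1}/w_m$ would be bounded there. This would force $Y(\vartheta)\ge b+b'$, a contradiction. So eventually $s^2\theta_{K,m}\le\vartheta$. The claim follows because $Y$ is nonincreasing and $\cU$ is dense. \qed

\section{Proof of Theorem~\ref{thm:extent}}\label{app:extent}
\emph{Upper bound.}
Let $\chi(r)=(1-r/K)^{1-K}-(1-r/K)$ on $[0,K)$. Then $\chi(0)=0$ and $P_m^{K-1}\chi(R_m)=1-P_m^K$. Since $1-G_K=1/\Lambda+\sum_ma_m(1-P_m^K)$, the definition of $p$ gives
\[
\kappa(1-G_K)=\frac\kappa\Lambda+\int_0^{R_1}p(r)\chi'(r)\dd r .
\]
Recall that $p$ vanishes beyond $R_1$. By Lemma~\ref{lem:kkt}, $V_K=Kv_1^2+\int p-1/K\le\int p$. Moreover,
\[
\chi'(r)-1=\frac{K-1}K\big[(1-r/K)^{-K}-1\big]\ge\frac{K-1}K(e^r-1).
\]
With $I=\int_0^\infty p(r)(e^r-1)\dd r$, these facts yield
\begin{equation}\label{eq:budget}
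\frac1\theta=\kappa(1-G_K)-V_K\ge\frac{K-1}K\Big(\frac\kappa\Lambda+I\Big).
\end{equation}
Split the integral in \eqref{eq:tv} at $r_0>0$. We have $p\le\kappa$ and $\int_{r_0}^\infty(e^r-1)^{-1}\dd r=-\ln(1-e^{-r_0})\le\ln(1+1/r_0)$. Two applications of the Cauchy--Schwarz inequality give
\[
\TV^2\le\Big(r_0\sqrt\kappa+\sqrt{I\ln(1+1/r_0)}\Big)^2\le\Big(\Lambda r_0^2+\ln(1+1/r_0)\Big)\Big(\frac\kappa\Lambda+I\Big).
\]
For $r_0=(2\Lambda)^{-1/2}$, the first factor is at most $\frac12+\frac12\ln\Lambda+\ln(1+\sqrt2)<\frac12(\ln\Lambda+3)$. Combining this with \eqref{eq:budget} proves \eqref{eq:extent}.

\emph{Sharpness.}
Put $\ell=\frac12\ln\Lambda$. The stated networks satisfy \eqref{eq:conv} with $s_K=1$ and $T_\infty(y)=e^{-2\ell\min\{y,1\}}$. We first solve (P2) with $\cF$ replaced by
\[
\tilde\cF(y)=\int_0^\infty e^{-2\ell y(r)-r}\dd r\le\cF(y).
\]
Its Euler--Lagrange equation is a form of Liouville's equation, with the classical solutions
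\[
z_\eta(r)=\frac1\ell\ln\frac{1-(1-\eta)e^{-r}}\eta,\qquad0<\eta\le1 .
\]
Direct computation gives
\[
\tilde\cF(z_\eta)=\eta,\qquad\cV(z_\eta)=\frac{1/\eta-1+\ln\eta}{\ell^2},\qquad-z_\eta''=\frac{1-\eta}{\ell\eta^2}\,e^{-2\ell z_\eta-r}.
\]
Given $y\in\cY$, take $\eta=\tilde\cF(y)\in(0,1]$. Integration by parts and convexity of the exponential give
\[
\cV(y)-\cV(z_\eta)-\int_0^\infty(y'-z_\eta')^2\dd r=-2\int_0^\infty z_\eta''\,(y-z_\eta)\dd r\ge\frac{1-\eta}{\ell^2\eta^2}\big(\tilde\cF(z_\eta)-\tilde\cF(y)\big)=0 .
\]
The boundary term vanishes because $y(r)=O(\sqrt r)$ and $z_\eta'$ decays exponentially. Hence
\[
\tilde\cF(y)(1+\theta\cV(y))\ge\eta+\frac\theta{\ell^2}(1-\eta+\eta\ln\eta),
\]
with equality exactly when $y=z_\eta$. The right side has the unique minimizer $\eta=e^{-\ell^2/\theta}$, for which $z_\eta(\infty)=\ell/\theta$.

If $\theta\ge\ell$, this curve stays in $[0,1]$, so $\cF$ and $\tilde\cF$ agree on it. It is therefore the unique solution of (P2), and Theorem~\ref{thm:limit}(ii) gives $\TV\to\ell/\theta$. Finally, $\TV=\max_m(W_m-1+P_m)$ is nonincreasing in $\theta$ by Theorem~\ref{thm:dich}(ii). So $\TV\to1$ for $\theta<\ell$, which completes the proof of \eqref{eq:loguni}. \qed

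\end{document}
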